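# Time-Varying Auctions Share a Revenue Floor Unless Losers Pay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revenue equivalence fails when learning bidders chase a moving value distribution. This study asks what is left of it. We let symmetric bidders run gradient ascent on their entire bid function, and we compare a time-varying environment with the static one that has the same distribution of the highest value. In first-price auctions, second-price auctions, and every mixture of the two, the static environment is the seller's worst case, whatever the shape and speed of the variation. These formats therefore share one revenue floor, and they also share one range of possible long-run revenues. Moreover, first-price revenue exceeds the floor by at least a quarter of the squared gap between first-price and second-price revenue. Classical revenue equivalence does not explain the common floor: with three or more bidders, charging losers any positive fraction of their bids destroys it.

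## 1 Introduction

With symmetric, independent, and private values, all standard auctions raise the same equilibrium revenue [1, 2]. Fujimoto, Ariu, and Abe [3] showed that this fails when the value distribution varies over time. Their second-price bidders bid truthfully, while their first-price bidders track the equilibrium by gradient ascent. For uniform distributions, where the learned quantity is the intercept of a linear bid, either format can earn more. The sign depends on how the lower end and the width of the distribution move together.

A seller rarely knows this much about the variation. It may know only the long-run distribution of the highest value, that is, of the surplus on sale. Exactly one static environment is consistent with this knowledge, and in it all formats earn the same. This suggests a question:

> *For a given distribution of the surplus, can time-varyingness cost the seller anything?*

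A loss seems possible, since lagging bidders may bid too little just when the item is valuable. If some formats nevertheless exclude it, a second question follows:

> *Which formats protect the seller?*

We answer both questions for the dynamics of [3], taking the bid at every value as a learned parameter.

- **We prove a common revenue floor.** If only the winner pays, and the price is a weighted average of the two highest bids, long-run revenue is at least the static revenue (Thm. 1). No periodicity, ordering of distributions, or bound on the speed of variation is assumed. Any violation of revenue equivalence lifts revenue strictly above the floor.
- **We recover revenue equivalence as an equality of ranges.** In each of these formats, the attainable long-run revenues fill, up to closure, the interval from the static revenue to the full surplus (Thm. 2).
- **We locate where the floor fails.** If losers also pay a fraction of their bids, the floor holds exactly when that fraction is zero or there are two bidders (Thm. 3).

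### 1.1 Revenue Guarantees and Gradient Learning

The closest work is that of Bergemann, Brooks, and Morris. They found the minimum equilibrium revenue of the first-price auction over all information structures [4]. They then showed that second-price and English auctions have the same guarantee in monotone equilibria of symmetric affiliated models [5]. We take from them the idea of comparing formats by worst cases, and our rearrangement step follows theirs. Our floor is their common-value formula, evaluated at the distribution of the *highest* private value. When values differ, their bound instead uses the average of the losing values. Our bidders are symmetric and know their values, but they need not be near any equilibrium, and we assume no affiliation.

For second-price auctions the floor is Jensen's inequality for order statistics, known from Aradillas-López, Gandhi, and Quint [6]. Armstrong [7] obtained related first-price bounds when bidders observe the current distribution and play its equilibrium. Our contribution concerns bidders who do neither.

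No-regret guarantees are too weak to give the floor. Zhang [8] showed that the guarantee over coarse equilibria lies strictly below that of [4], and Ahunbay and Bichler [9] found low-price coarse equilibria even in static private-value auctions. Potential functions give finer information about gradient learners in fixed games [10, 11], and we use this technique too. The gradient on bid functions appears in [12]. For static environments, Bichler, Hierhager, and Höhener [13] proved that its flow is well posed and converges. Our auxiliary Lemma 1 adapts their grid-and-barrier approach to switching environments.

## 2 Preliminary: Static Environment

### 2.1 Setting

There are $n\ge2$ bidders with independent values drawn from a distribution $F$ on $[0,1]$. A *format* is a pair $(\kappa,\mu)\in(0,1]\times[0,1]$. The highest bidder wins and pays $\kappa b^{\rm 1st}+(1-\kappa)b^{\rm 2nd}$, where $b^{\rm 1st}$ and $b^{\rm 2nd}$ are the two highest bids. Each loser pays $\mu$ times its own bid.

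Thus $(1,0)$ is the first-price auction and $(1,1)$ is the all-pay auction. The second-price auction is the limit $(0,0)$, where bidding is truthful as in [3]. We call it, and every format with $\mu=0$, *winner-pay*.

For a quantile $q\in[0,1]$, define
$$G(q)=q^{n-1},\qquad c(q)=\kappa G(q)+\mu(1-G(q)),\qquad S(q)=1-nq^{n-1}+(n-1)q^n .$$
These are the winning probability, the direct marginal cost of raising one's bid, and the probability that the second-highest quantile exceeds $q$. If bids are independent with distribution function $H$, expected revenue is $\int_0^\infty\rho(H(p))\,dp$, where
$$\rho(q)=\kappa(1-q^n)+(1-\kappa)S(q)+\mu\big[n(1-q)-(1-q^n)\big].$$
Differentiation gives
$$-S'=n(1-q)G',\qquad -\rho'=nc-(1-\kappa)S'. \tag{1}$$

### 2.2 Equilibrium Analysis

Suppose that the others use an increasing bid function $b$. The derivative of type $v$'s payoff with respect to its own bid, evaluated at $b(v)$, is
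$$\frac{\sigma\,G'(F)f}{b'}-c(F),\qquad \sigma:=v-(1-\mu)b, \tag{2}$$
where $f=F'$. The symmetric equilibrium makes (2) vanish, with $b(0)=0$. By revenue equivalence [2], its revenue in every format is the expected second-highest value. We write this revenue and the full surplus as
$$\mathcal R(F)=\int_0^1S(F(v))\,dv,\qquad \mathcal W(F)=\int_0^1\big(1-F(v)^n\big)\,dv .$$

## 3 Time-Varying Value Distribution

An *environment* is a family $(F_t)_{t\ge0}$ of distributions on $[0,1]$ with jointly measurable densities $f_t(v)$.

### 3.1 Learning Dynamics

As in [3], all bidders hold the same strategy and follow the gradient of their own expected payoff. When the parameter is the whole bid function, this gradient is (2) weighted by the frequency of each value:
$$\partial_tb=A_t\frac{\sigma}{\partial_vb}-B_t,\qquad A_t=f_t^2\,G'(F_t),\quad B_t=f_t\,c(F_t). \tag{3}$$

**Definition 1 (Trajectory).** A trajectory is a bounded, locally Lipschitz function $b$ on $[0,1]\times[0,\infty)$ with $b(0,t)=0$ and $\sigma\ge0$, such that $\partial_vb>0$ and (3) hold almost everywhere.

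Our lower bounds hold for every trajectory, so they require no uniqueness theory.

### 3.2 Long-Run Revenue

Write $\langle\cdot\rangle$ for the average over $t\in[0,T]$. Let $R(t)$ be the expected revenue along a trajectory, and put
$$\bar R(T)=\langle R(t)\rangle,\qquad \bar R^{\rm 2nd}(T)=\langle\mathcal R(F_t)\rangle,\qquad \bar F_T=\langle F_t^{\,n}\rangle^{1/n}.$$
The static environment $\bar F_T$ has the same distribution of the highest value as the time-varying one. We call $\mathcal R(\bar F_T)$ the *floor*. Since $S$ is a strictly convex function of $q^n$, Jensen's inequality gives the known bound
$$\bar R^{\rm 2nd}(T)\ge\mathcal R(\bar F_T). \tag{4}$$

### 3.3 Switching Environments

Call a distribution *smooth* if its density is positive and $C^\infty$ on $[0,1]$. A *switching environment* moves among finitely many smooth states $F_1,\dots,F_K$, with finitely many switches in bounded time. It is *cyclic* with period $\tau$ if it repeatedly visits the states in order, staying in state $j$ for time $\pi_j\tau$, where $\pi_j>0$.

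Take a Lipschitz initial bid with $b(0)=0$, $b'\ge\epsilon_0$, and $b(v)\le(1-\epsilon_0)v$ for some $\epsilon_0>0$. Restrict (3) to a uniform grid of values, replacing $\partial_vb$ by the backward difference. A *grid trajectory* is a locally uniform limit of the linearly interpolated solutions along a sequence of meshes tending to zero.

For a cyclic environment, let $\Lambda=\sum_j\pi_jA_j/\sum_j\pi_jB_j$. The rest point of the averaged dynamics is
$$\beta(v)=\int_0^v z\Lambda(z)\,e^{-(1-\mu)\int_z^v\Lambda}\,dz.$$
It satisfies
$$\beta'=\sigma_\beta\Lambda,\qquad \sigma_\beta:=v-(1-\mu)\beta=\int_0^ve^{-(1-\mu)\int_z^v\Lambda}\,dz. \tag{5}$$
Let $R_\beta$ be the average revenue over a period when everyone bids $\beta$.

**Lemma 1 (Existence and fast switching).** *Fix any format.*

*(a) In every switching environment, a grid trajectory exists from every initial bid as above, and every grid trajectory is a trajectory.*

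*(b) Fix states, shares $\pi_j$, and $\epsilon>0$. If $\tau$ is small enough, then along every grid trajectory of the cyclic environment, all limit points of $\bar R(T)$ lie within $\epsilon$ of $R_\beta$.*

See Appendix B for the proof.

## 4 Theoretical Results

### 4.1 Common Revenue Floor

**Theorem 1 (Revenue floor).** *Let $\mu=0$ and $0<\kappa\le1$. For every environment, every trajectory, and every $T\ge1$,*
$$\bar R(T)\ \ge\ \mathcal R(\bar F_T)+\frac{\big(\bar R(T)-\bar R^{\rm 2nd}(T)\big)^2}{4\kappa}-\frac{n^2}{\kappa}\,T^{-(n-1)/n}.$$

**Proof Sketch.** Let $r$ be the ratio of the two terms in (2), so that $r=1$ in equilibrium. We construct a bounded potential whose time derivative is a weighted integral of $r(r-1)=(r-1)+(r-1)^2$. Its long-run average must vanish. We choose the weight from the time-averaged bid distribution, so that the term $r-1$ is at least the floor minus the revenue. The term $(r-1)^2$ controls the gap between the two formats. The full proof is in Appendix A. ∎

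**Corollary 1 (Strict gain).** *In a periodic environment, put $d=\bar R^{\rm 2nd}(\infty)-\mathcal R(\bar F_\infty)$. Every winner-pay format satisfies*
$$\liminf_{T\to\infty}\bar R(T)\ge\mathcal R(\bar F_\infty)+d^2/9,$$
*and $d>0$ unless $F_t$ is the same for almost all $t$.*

*Proof.* The last claim is the equality case of (4), and the second-price case is immediate. For $\kappa>0$, Thm. 1 shows that each limit point $x$ of $\bar R(T)-\mathcal R(\bar F_T)$ satisfies $1\ge x\ge(x-d)^2/4$. Hence $d\le x+2\sqrt x\le3\sqrt x$. ∎

The floor and the full surplus are the only restrictions on revenue.

**Theorem 2 (Equivalence of revenue ranges).** *Fix a smooth $F$ and a winner-pay format. If $\bar F_T\to F$ pointwise, all limit points of $\bar R(T)$ lie in $[\mathcal R(F),\mathcal W(F)]$.*

*Conversely, take any $x$ in this interval and any $\epsilon>0$. There is a cyclic environment with $\bar F_\infty=F$ in which all limit points of $\bar R(T)$ lie within $\epsilon$ of $x$, along every grid trajectory (or under truthful bidding in the second-price auction).*

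**Proof Sketch.** We split $F^n$ into states by a partition of unity. Identical states give $\mathcal R(F)$. Many concentrated states remove both bid shading and the distance between the two highest values, which gives nearly $\mathcal W(F)$. We then interpolate. The full proof is in Appendix C. ∎

### 4.2 Payments by Losers

Say that a format *keeps the floor* if $\liminf_{T\to\infty}\big(\bar R(T)-\mathcal R(\bar F_T)\big)\ge0$ for every environment and trajectory.

**Theorem 3 (Classification of formats).** *The format $(\kappa,\mu)$ keeps the floor if and only if $\mu=0$ or $n=2$. In every other case, there is a two-state cyclic environment in which $\limsup_{T\to\infty}\bar R(T)<\mathcal R(\bar F_\infty)$ along every grid trajectory.*

**Proof Sketch.** The potential argument works when $c^2/G'$ is an affine function of $\int_0^qc$, which holds if $\mu=0$ or $n=2$. Otherwise, we perturb the distribution at low quantiles, where the payment on losing dominates the marginal cost. This lowers the bids there, and the reduction passes to all higher types. The full proof is in Appendix D. ∎

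### 4.3 Key Insight from Theorems

Two effects favor the seller in a winner-pay auction. The first appears under fast switching. Write $M_j=F_j^n$ and $m_j=M_j'$. By Cauchy–Schwarz,
$$\Lambda=\frac{n-1}{n\kappa}\,\frac{\sum_j\pi_jm_j^2/M_j}{\sum_j\pi_jm_j}\ \ge\ \frac{n-1}{n\kappa}\,\frac{\sum_j\pi_jm_j}{\sum_j\pi_jM_j}, \tag{6}$$
and the right side is the value of $\Lambda$ in the static benchmark. A value is drawn most often when rivals are also likely to be near it, so the bidder learns to expect strong competition.

The second effect comes from disequilibrium. The gradient (3) is convex in the slope $\partial_vb$, so fluctuations of the slope push bids upward. Theorem 1 shows that no timing of the environment turns these effects against the seller.

When losers pay, the denominator of $\Lambda$ also counts states in which the bidder has almost no chance of winning. For $n\ge3$ we have $G'(0)=0$, so such states add cost without adding competition.

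**Remark on parametrization.** The floor does not extend to arbitrary restricted families of bids. The uniform model of [3] has
$$b=\frac{n-1}{n}v+\frac xn,\qquad \dot x=-\frac{x-v_{\rm m}}{n(n-1)\Delta v},$$
where $v_{\rm m}$ and $\Delta v$ are the lower end and the width of the distribution. Start from $x\in[0,1]$, and alternate $U[1-\delta,1]$ for time $\delta^2$ with $U[0,\delta^4]$ for time $\delta^3$. The first phase raises $x$ by at most $\delta$, and the second multiplies it by $e^{-1/(n(n-1)\delta)}$. As $\delta\to0$, long-run revenue therefore tends to $(n-1)/n$, while the floor tends to $1$.

## 5 Conclusion

Time-varying values separate auction formats in a given environment. Once the distribution of the surplus is fixed, however, the winner-pay formats studied here have the same worst case and the same range of revenues. With three or more bidders, payments by losers remove this protection.

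Like [3], this study assumes symmetric strategies, exact gradients, and continuous time. Whether the floor survives asymmetric learning is open. We also do not claim that the error rate or the quadratic term in Thm. 1 is optimal.

## References

1. W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *J. Finance* 16, 1961.
2. R. Myerson. Optimal auction design. *Math. Oper. Res.* 6, 1981.
3. Y. Fujimoto, K. Ariu, K. Abe. Time-varyingness in auction breaks revenue equivalence. AAMAS 2026; arXiv:2410.12306.
4. D. Bergemann, B. Brooks, S. Morris. First-price auctions with general information structures: implications for bidding and revenue. *Econometrica* 85, 2017.
5. D. Bergemann, B. Brooks, S. Morris. Revenue guarantee equivalence. *Amer. Econ. Rev.* 109, 2019.
6. A. Aradillas-López, A. Gandhi, D. Quint. Identification and inference in ascending auctions with correlated private values. *Econometrica* 81, 2013.
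7. T. Armstrong. Bounds in auctions with unobserved heterogeneity. *Quant. Econ.* 4, 2013.
8. L. Zhang. Coarse revenue guarantee in first price auction and beyond. arXiv:2610.24901.
9. M. Ş. Ahunbay, M. Bichler. On the uniqueness of Bayesian coarse correlated equilibria in standard first-price and all-pay auctions. SODA 2025; arXiv:2401.01185.
10. M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. Preprint, 2025.
11. M. Ş. Ahunbay, W. Zheng, T. Lin. Gradient dynamics in first-price auctions: iterative strategy elimination via cubic potentials. arXiv:2606.05108.
12. M. Bichler, S. Lunowa, M. Oberlechner, F. Pieroth, B. Wohlmuth. On the convergence of learning algorithms in Bayesian auction games. arXiv:2311.15398.
13. M. Bichler, P. Hierhager, J.-S. Höhener. Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897.
14. G. Barles, P. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4, 1991.
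15. L. C. Evans. *Partial Differential Equations*, 2nd ed. AMS, 2010.
16. L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh A* 111, 1989.

# Appendix

## A Proof of Thm. 1

We first prove an inequality that also serves Thm. 3. Assume that $\mu=0$ or $n=2$, and define
$$C(q)=\int_0^qc,\qquad \Theta=\frac{c^2}{G'},\qquad \gamma=-\frac{S'}{c}.$$
In the two cases these functions are as follows.

| Case | $\Theta$ | $\gamma$ |
|---|---|---|
| $\mu=0$ | $\dfrac{\kappa^2q^n}{n-1}=\dfrac{\kappa n}{n-1}C$ | $\dfrac{n(n-1)(1-q)}{\kappa q}$ |
| $n=2$ | $\mu^2+2(\kappa-\mu)C$ | $\dfrac{2(1-q)}{\kappa q+\mu(1-q)}$ |

We use four properties.

- **(P1)** $\Theta$ is affine in $C$, and $\gamma$ is nonnegative and nonincreasing.
- **(P2)** $\rho=\gamma\Theta+(1-\mu)S$. This follows from $\gamma\Theta=n(1-q)c$ and $n(1-q)q^{n-1}=1-q^n-S$.
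- **(P3)** $\rho$ is convex in $C$, since (1) gives $d\rho/dC=-n-(1-\kappa)\gamma$.
- **(P4)** $C=\mu q+(\kappa-\mu)q^n/n$ is concave in $q^n$.

Fix $T$ and a trajectory bounded by $\hat b$. If $\mu=0$, take $\hat b=1$. Integrals in $p$ run over $[0,\hat b]$.

For almost every $t$, the function $b(\cdot,t)$ is strictly increasing. The bid distribution $H_t$ is then continuous, and $H_t(b(v,t))=F_t(v)$. Define a continuous distribution function $\bar H$ by
$$C(\bar H(p))=\langle C(H_t(p))\rangle.$$
For $p=b(v,t)$ with $F_t(v)>0$, put
$$r_t(p)=\frac{\sigma f_t\,G'(F_t)}{c(F_t)\,\partial_vb}.$$
Set $r_t(p)=0$ for all other $p$, including $p>b(1,t)$. Since $f_t=0$ almost everywhere on $\{F_t=0\}$, we have almost everywhere
$$\partial_tb=B_t\,(r_t-1),\qquad \sigma B_t=\Theta(F_t)\,r_t\,\partial_vb. \tag{A1}$$
Finally, let $D(p)=\big\langle\Theta(H_t(p))\,(r_t(p)-1)^2\big\rangle\ge0$.

**Lemma 2 (Excess revenue).** *For $L>0$, let $\chi(p)=\min\{\gamma(\bar H(p)),L\}$. Then*
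$$\bar R(T)\ge\mathcal R(\bar F_T)+\int\chi D\,dp-\frac{L\hat b}{2T}-\int_0^1(\gamma-L)_+\,c\,dq .$$

*Proof.* Consider the potential
$$\Psi(t)=\int_0^1\!\!\int_0^{b(v,t)}\big(v-(1-\mu)p\big)\chi(p)\,dp\,dv .$$
Since $\sigma\ge0$, we have $0\le\Psi\le L\hat b/2$. The function $\chi$ is continuous. By (A1) and the substitution $p=b(v,t)$, for almost every $t$,
$$\Psi'(t)=\int_0^1\chi(b)\,\sigma\,\partial_tb\,dv=\int\chi\,\Theta(H_t)\,r_t(r_t-1)\,dp .$$

Let $\nu$ be the measure $B_t(v)\,dv\,dt/T$ on $[0,1]\times[0,T]$. Write $r(r-1)=(r-1)^2+r-1$ and average over time. Applying (A1) to the term $r$ and (P1) to the term $-1$ gives
$$\int\chi D\,dp+\int\chi(b)\,\sigma\,d\nu-\int\chi\,\Theta(\bar H)\,dp\le\frac{L\hat b}{2T}. \tag{A2}$$

Next we bound the middle term. Since $B_t=\partial_vC(F_t)$, we have $\nu\{b\le p\}=C(\bar H(p))$. Hence the rank $U=\bar H(b)$ is distributed as $c(q)\,dq$ under $\nu$. Because $\int_q^1\gamma c=S(q)$, integration over the sets $\{b>p\}$ gives
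$$\int\gamma(U)\,b\,d\nu=\int S(\bar H(p))\,dp. \tag{A3}$$

Since $\gamma$ is nonnegative and nonincreasing, the integral of $\gamma(U)$ over any set of $\nu$-mass at least $C(1)-C(q)$ is at least $S(q)$. By (P4),
$$\nu\{v>z\}=C(1)-\langle C(F_t(z))\rangle\ge C(1)-C(\bar F_T(z)).$$
Integrating over $z$, we obtain
$$\int\gamma(U)\,v\,d\nu\ge\int_0^1S(\bar F_T(z))\,dz=\mathcal R(\bar F_T). \tag{A4}$$
As $0\le\sigma\le1$, (A3) and (A4) imply
$$\int\chi(b)\,\sigma\,d\nu\ge\mathcal R(\bar F_T)-(1-\mu)\int S(\bar H)\,dp-\int_0^1(\gamma-L)_+\,c\,dq .$$

Insert this into (A2), and use $\chi\le\gamma(\bar H)$ and (P2). This proves the lemma with $\int\rho(\bar H)\,dp$ on the left side. By (P3),
$$\bar R(T)=\int\langle\rho(H_t)\rangle\,dp\ge\int\rho(\bar H)\,dp .$$
∎

*Proof of Thm. 1.* Let $\mu=0$, $q_T=T^{-1/n}/2$, and $L=\gamma(q_T)$. The two error terms of Lemma 2 satisfy
$$\frac{L}{2T}\le\frac{n(n-1)}{\kappa}T^{-(n-1)/n},\qquad \int_0^1(\gamma-L)_+\,c\,dq\le1-S(q_T)\le nT^{-(n-1)/n}.$$
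Their sum is at most $n^2T^{-(n-1)/n}/\kappa$.

It remains to bound $\int\chi D$ from below. Multiply the second identity in (A1) by $\gamma(F_t)$ and integrate over $\{v:F_t(v)>0\}$. This gives
$$\mathcal R(F_t)-\int S(H_t)\,dp=\int(\gamma\Theta)(H_t)\,r_t\,dp .$$
By (P2), therefore,
$$\mathcal R(F_t)-R(t)=\int(\gamma\Theta)(H_t)\,(r_t-1)\,dp.$$
Where $\bar H(p)=1$, the integrand vanishes for almost every $t$. Averaging and applying Cauchy–Schwarz yields
$$\big(\bar R^{\rm 2nd}(T)-\bar R(T)\big)^2\le\int\chi D\,dp\cdot\int_{\{\bar H<1\}}\frac{\langle(\gamma^2\Theta)(H_t)\rangle}{\chi}\,dp. \tag{A5}$$

Convexity of $q^{n/2}$ gives $n(1-q)q^{n/2-1}\le2(1-q^{n/2})$. Hence
$$\gamma^2\Theta=(n-1)\,n^2(1-q)^2q^{n-2}\le4(n-1)(1-q^n).$$
Since $\langle H_t^n\rangle=\bar H^n$, the numerator in (A5) is at most $4(n-1)(1-\bar H^n)$.

For the denominator, note that $\gamma(q)\ge(n-1)(1-q^n)/\kappa$ and $L\ge\gamma(1/2)=n(n-1)/\kappa$. Thus $\chi\ge(n-1)(1-\bar H^n)/\kappa$.

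The last factor of (A5) is therefore at most $4\kappa$, and Lemma 2 completes the proof. ∎

## B Proof of Lemma 1

Let $\delta$ be the mesh and $v_k=k\delta$. Put $b_0\equiv0$, $s_k=(b_k-b_{k-1})/\delta$, and $\sigma_k=v_k-(1-\mu)b_k$. The grid dynamics are
$$\dot b_k=y_k:=A_t(v_k)\,\sigma_k/s_k-B_t(v_k),\qquad k\ge1,$$
defined as long as all $s_k>0$. Set $y_0=0$.

Each $A_j$ is $v^{n-2}$ times a positive smooth function. Each $B_j$ is smooth, and $B_j\ge\kappa f_jF_j^{n-1}$. In particular, $vA_j/B_j$ is bounded. All constants below are independent of $\delta$.

**Part (a).**

*Bids.* Put $1/\ell=1-\mu+\epsilon_1$. Choose $\epsilon_1>0$ so small that $\ell>1-\epsilon_0$ and $\epsilon_1vA_j<B_j$ on $(0,1]$ for all $j$. At a first time with $b_k=\ell v_k$ for some $k\ge1$, we would have $s_k\ge\ell$ and $\sigma_k=\epsilon_1\ell v_k$. Then $y_k<0$, which is impossible. So $b_k<\ell v_k$ and $\sigma_k\ge\epsilon_1\ell v_k$ throughout.

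*Velocities.* Between switches,
$$\dot y_k=-\frac{(1-\mu)A_t(v_k)}{s_k}\,y_k-\frac{A_t(v_k)\,\sigma_k}{s_k^2\,\delta}\,(y_k-y_{k-1}).$$
Hence $\max_k|y_k|$ does not increase. It is bounded initially. At a switch, the quantity $y_k+B_t(v_k)=A_t(v_k)\sigma_k/s_k$ changes by a bounded factor. So the $y_k$ are uniformly bounded on each interval $[0,T]$. It follows that $s_k\ge a_Tv_k^{n-1}$ there, for some $a_T>0$, and the solution exists for all time.

*Slopes.* Suppose that $s_k$ is a maximal slope and $s_k\ge1$. For $k\ge2$,
$$\delta\dot s_k=y_k-y_{k-1}\le\frac{A_t(v_k)\sigma_k-A_t(v_{k-1})\sigma_{k-1}}{s_k}-B_t(v_k)+B_t(v_{k-1}).$$
The right side is at most a constant times $\delta$, because $\sigma_k-\sigma_{k-1}\le\delta$. For $k=1$, the same bound follows from $\sigma_1\le\delta$. So the maximal slope grows at most linearly in time.

*Limit.* By Arzelà–Ascoli, grid trajectories exist. Each is locally Lipschitz and satisfies $0\le b\le\ell v$, and $\partial_vb>0$ wherever this derivative exists with $v>0$.

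We verify (3) by the monotone-scheme argument of [14]. Take an interior point at which $b$ is differentiable and no switch occurs. At such a point there is a $C^1$ function $\varphi$ for which $b-\varphi$ has a strict local maximum [15, §10.1.2]. Then $b_k(t)-\varphi(v_k,t)$ has local maxima converging to that point. At these maxima,
$$y_k=\partial_t\varphi,\qquad s_k\ge\big(\varphi(v_k,t)-\varphi(v_{k-1},t)\big)/\delta.$$
Passing to the limit gives $\partial_tb\le A_t\sigma/\partial_vb-B_t$. A strict local minimum gives the reverse inequality. Thus (3) holds almost everywhere.

**Part (b).** We add a corrector to $\beta$, as in [16]. The function
$$g_t=A_t\sigma_\beta/\beta'-B_t=A_t/\Lambda-B_t$$
extends smoothly to $v\in[0,1]$ and has mean zero over a period. Let $h(v,t)=\int_0^tg_{t'}(v)\,dt'$, and choose $\tau$ so small that $|h|,|\partial_vh|\le\epsilon/4$. This choice does not depend on the initial bid.

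Choose $v_*\in(0,1)$ with $\ell v_*+\beta(v_*)<\epsilon/2$. Put $\zeta_0=\ell+\beta(1)$ and
$$\omega=\min_{j,\ v\ge v_*}A_j\,\sigma_\beta\Big(\frac1{\beta'}-\frac1{\beta'+\epsilon/2}\Big)>0,\qquad \zeta(t)=\epsilon+\zeta_0e^{-\omega t/(2\zeta_0)}.$$
Define the barriers $b^\pm=\beta+h\pm(\epsilon v+\zeta)$. They satisfy $|\partial_tb^\pm-g_t|\le\omega/2$.

Initially, $b_k$ lies strictly between the barriers. No contact is possible at $v_k\le v_*$, because there $|b_k-\beta|<\epsilon/2$. Consider a first contact at $v_k>v_*$, with $\delta$ small. At a switching time we use left derivatives.

- At a contact with $b^+$, we have $s_k\ge\beta'+\epsilon/2$ and $\sigma_k\le\sigma_\beta$. Then $y_k\le g_t-\omega<\partial_tb^+$.
- At a contact with $b^-$, we have $0<s_k\le\beta'-\epsilon/2$ and $\sigma_k\ge\sigma_\beta$. Then $y_k\ge g_t+\omega>\partial_tb^-$.

Both cases contradict first contact. Hence every grid trajectory satisfies $\limsup_{t\to\infty}\|b(\cdot,t)-\beta\|_\infty\le3\epsilon$. Revenue is $n$-Lipschitz in this norm, so rescaling $\epsilon$ proves (b). ∎

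## C Proof of Thm. 2

The lower bound follows from Thm. 1 and (4). The upper bound holds because no bid exceeds its value.

For the converse, write $M=F^n$ and $m=M'$. Given positive smooth functions $\theta_1,\dots,\theta_K$ with sum $1$, define
$$\pi_j=\int_0^1\theta_j\,m\,dv,\qquad F_j(v)^n=\frac1{\pi_j}\int_0^v\theta_j\,m\,dz .$$
The right side of the second equation is $v^n$ times a positive smooth function, so $F_j$ is smooth. Also $\sum_j\pi_jF_j^n=F^n$.

Let $x(\theta)$ be the corresponding $R_\beta$, where $\beta(v)=v$ for the second-price auction. By Lemma 1(b), it suffices to show that $x(\theta)$ takes every value in $[\mathcal R(F),\mathcal W(F))$.

If $\theta_j\equiv1/K$, all states equal $F$, and $x(\theta)=\mathcal R(F)$. By (5) and dominated convergence, $x$ is continuous along the segment from this partition to any other. It remains to make $x(\theta)$ approach $\mathcal W(F)$.

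Divide $[0,1]$ into $K$ consecutive intervals of $M$-mass $1/K$. Let $\theta_j$ tend almost everywhere to the indicator of the $j$th interval. For $\kappa>0$, the equality in (6) and $M_j\le1$ give
$$\Lambda\ge\frac m2\sum_j\frac{\theta_j^2}{\pi_j},$$
and the right side converges to $Km/2$ in $L^1$. By (5), the upper limit of $\|v-\beta\|_\infty$ is at most
$$\sup_v\int_0^ve^{-K(M(v)-M(z))/2}\,dz.$$
This bound tends to zero as $K\to\infty$.

In state $j$, all $n$ values lie in the $j$th interval with probability tending to one. The maximal length of these intervals also tends to zero as $K\to\infty$. The price is at least the bid of the second-highest value, so $x(\theta)$ approaches $\mathcal W(F)$. ∎

## D Proof of Thm. 3

If $\mu=0$, apply Thm. 1. If $n=2$ and $\mu>0$, Lemma 2 with $L=\gamma(0)=2/\mu$ gives
$$\bar R(T)\ge\mathcal R(\bar F_T)-\hat b/(\mu T).$$
From now on, let $n\ge3$ and $\mu>0$.

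**Step 1: A perturbation that weakens competition.** Call $\Phi$ a *distortion* if it is a smooth bijection of $[0,1]$ with positive derivative that equals the identity near both endpoints. For a distortion $\Phi$ and small $\varepsilon>0$, put
$$(\pi_1,\pi_2)=(\varepsilon,1-\varepsilon),\qquad\Phi_1=\Phi,\qquad\Phi_2=\Big(\frac{x^n-\varepsilon\Phi^n}{1-\varepsilon}\Big)^{1/n}.$$
Then $\Phi_2$ is also a distortion, and $\sum_j\pi_j\Phi_j^n=x^n$. For $x_0\in(0,1)$, define
$$J(\varepsilon)=\int_{x_0}^1\frac{\sum_j\pi_j\,(\Phi_j')^2\,\Phi_j^{n-2}}{\sum_j\pi_j\,\Phi_j'}\,dx .$$
We show that $J'(0)<0$ for suitable $x_0$ and $\Phi$.

Let $\xi=\partial_\varepsilon\Phi_2|_{\varepsilon=0}=(x^n-\Phi^n)/(nx^{n-1})$. The derivative of the integrand at $\varepsilon=0$ is
$$(\Phi')^2\Phi^{n-2}-x^{n-2}\Phi'+(x^{n-2}\xi)'.$$
Therefore
$$J'(0)=\int_{x_0}^1(\Phi')^2\Phi^{n-2}dx-\int_{x_0}^1x^{n-2}\,d\Phi-\frac{x_0^n-\Phi(x_0)^n}{nx_0}. \tag{A6}$$

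The right side is continuous in $u=\Phi^{n/2}\in H^1[x_0,1]$. Indeed, the first term equals $4n^{-2}\int(u')^2$, and the others are continuous under uniform convergence after an integration by parts. Put $a=x_0^{n/2}$, and consider
$$u=\frac{x^{n/2}-a}{1-a}.$$
This is an $H^1$ limit of positive smooth functions with positive derivative that equal $x^{n/2}$ near $1$. Each such function comes from a distortion. So it suffices to show that (A6) is negative at this $u$ when $x_0$ is small.

As $x_0\to0$, we have $a^2=o(x_0^{n-1})$. The first term of (A6) is
$$\frac{1-x_0^{n-1}}{(n-1)(1-a)^2}=\frac{1+2a-x_0^{n-1}}{n-1}+o(x_0^{n-1}).$$
For the second term, put $Z=(1-a)^{2/n}$ and $\lambda=2(n-2)/n$. The substitution $z=Z\Phi$ gives
$$\int_{x_0}^1x^{n-2}d\Phi=\frac1Z\int_0^Z(z^{n/2}+a)^\lambda dz=\frac{(1-a)^\lambda}{n-1}+\frac{4a}{n}(1-a)^{\lambda-1}-\frac EZ,$$
where
$$E=\int_0^Z\Big[z^{n-2}+\lambda az^{n/2-2}-(z^{n/2}+a)^\lambda\Big]dz .$$
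The first two terms on the right sum to $(1+2a)/(n-1)+O(a^2)$. Thus (A6) equals
$$-\Big(\frac1{n-1}+\frac1n\Big)x_0^{n-1}+\frac EZ+o(x_0^{n-1}). \tag{A7}$$

If $n\ge4$, then $\lambda\ge1$, and convexity gives $E\le0$.

If $n=3$, the integrand of $E$ is nonnegative, and the substitution $z=x_0y$ gives
$$E\le x_0^2\int_0^\infty\Big[y+\tfrac23y^{-1/2}-(1+y^{3/2})^{2/3}\Big]dy .$$
For $y\le1$, use $(1+w)^{2/3}\ge1+w/2$ with $w=y^{3/2}$. This part contributes at most $19/30$. For $y\ge1$, factor out $y$ and use $(1+w)^{2/3}\ge1+2w/3-w^2/9$ with $w=y^{-3/2}$. This part contributes at most $1/9$. The total $67/90$ is less than $1/2+1/3$.

In both cases (A7) is negative for small $x_0$. We fix $x_0$, $\Phi$, and $\varepsilon$ with $J(\varepsilon)<J(0)$.

**Step 2: Placing the perturbation at low quantiles.** For $\eta\in(0,1)$, let $Q_j(q)=\eta\,\Phi_j(q/\eta)$ on $[0,\eta]$ and $Q_j(q)=q$ on $[\eta,1]$. For any smooth $F$, the states $F_j=Q_j\circ F$ are smooth and satisfy $\sum_j\pi_jF_j^n=F^n$.

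Use the variable $q=F(v)$, and let $V=F^{-1}$. Equation (5) becomes
$$\frac{d\beta}{dq}=\big(V-(1-\mu)\beta\big)\Lambda_\eta,\qquad \beta(0)=0,\qquad\Lambda_\eta=\frac{\sum_j\pi_j(Q_j')^2G'(Q_j)}{\sum_j\pi_jQ_j'\,c(Q_j)} .$$
The static equilibrium $\beta_0$ solves the same equation with $\Lambda_0=G'/c$. Both coefficients are bounded, since $c\ge\min\{\kappa,\mu\}>0$. We have
$$R_\beta-\mathcal R(F)=\int_0^1\Big[\beta\sum_j\pi_j\,|\rho'(Q_j)|\,Q_j'-\beta_0\,|\rho'|\Big]dq. \tag{A8}$$

For fixed $\eta$, the right side is continuous in $V\in L^1[0,1]$. The step function $V=\mathbf 1[q>\eta x_0]$ is an $L^1$ limit of quantile functions of smooth distributions. So it suffices to make (A8) negative for this $V$.

Let $\eta\to0$. On $[0,\eta]$ we have $c=\mu+o(1)$ and $\beta,\beta_0=O(\eta^{n-1})$. This interval contributes $O(\eta^n)$ to (A8), and
$$\beta(\eta)-\beta_0(\eta)=\frac{n-1}{\mu}\,\eta^{n-1}\big(J(\varepsilon)-J(0)+o(1)\big).$$
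On $[\eta,1]$ the two equations coincide, so
$$\beta(q)-\beta_0(q)=\big(\beta(\eta)-\beta_0(\eta)\big)\,e^{-(1-\mu)\int_\eta^q\Lambda_0}.$$
The exponential is bounded away from zero, and so is $|\rho'|\ge nc$ by (1). Hence (A8) is at most $-k\eta^{n-1}+O(\eta^n)$ for some $k>0$, which is negative for small $\eta$.

We thus obtain a smooth $F$ and two smooth states with $R_\beta<\mathcal R(F)$. By Lemma 1(b), cycling through them with a short enough period gives
$$\limsup_{T\to\infty}\bar R(T)<\mathcal R(F)=\mathcal R(\bar F_\infty)$$
along every grid trajectory. ∎
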